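# A Quadratic Law for Optimal Abstract Strategies in Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Large imperfect-information games are commonly solved by grouping private hands into buckets. The least exploitable strategy that the buckets can represent is often far better than an equilibrium of the bucketed game, but its quality has been known mainly through experiments. We determine this quality for games decided by comparing hands, with bounds that hold for every betting tree. For independent ranked hands without ties, we give an exact formula: the worst-case exploitability of an optimal abstract strategy is the error of its single worst bucket. The best $K$ buckets lose at most $\Delta/(4K^2)$, where $\Delta$ is the range of utilities, and this constant is optimal. In contrast, the unique abstract equilibrium of von Neumann's poker can be exploitable for $\Theta(1/K)$. The gap can be closed without traversing the real game. In multi-round games with smooth, possibly correlated hands, a three-point smoothing of any abstract equilibrium is exploitable for $O(1/K^2)$. For every finite deal, a similar filter, independent of the betting, comes within a factor of two of the worst-case guarantee of optimal abstract strategies.

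## Introduction

Many two-player zero-sum games are too large to solve directly. Since the work of Billings et al. (2003), a standard response has been to merge similar hands into buckets, solve the smaller game with an algorithm such as CFR (Zinkevich et al. 2008), and play the result in the real game. This procedure can behave badly. Refining the buckets can increase exploitability (Waugh et al. 2009), and so can solving the abstract game more accurately, an effect called **overfitting** (Johanson et al. 2011).

Johanson et al. (2012) avoided both effects with CFR-BR, which trains an abstract strategy against an unabstracted opponent. With perfect recall it converges to an **optimal abstract strategy**, the least exploitable one that the buckets can represent. In one Texas hold'em abstraction, this reduced exploitability from 305 to 93 milli-big-blinds per game. Their experiments raise three questions. How does the quality of an optimal abstract strategy depend on the choice and number of buckets? Why are abstract equilibria so much worse? Is the expensive unabstracted opponent necessary?

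Existing theory does not settle these questions. The bounds of Kroer and Sandholm (2014; 2016; 2018) accumulate the payoff and probability errors of merged states. They apply to abstract equilibria, and we will see that no such bound can improve on order $1/K$ for $K$ buckets, even in a very simple poker game. Quadratic rates are known in auction design (Blumrosen, Nisan, and Segal 2007) and channel quantization (Kartowsky and Tal 2017), where no adversary exploits the buckets. Recent abstraction methods are still compared empirically (Kim and Sandholm 2026; Li and Huang 2026), as are post-processing methods such as purification (Ganzfried, Sandholm, and Waugh 2012).

The closest earlier work concerns the value of information. Extending Pęski (2008), Gensbittel, Pęski, and Renault (2022) expressed the largest difference in value between two one-round information structures as an optimization over garblings. They showed that it reduces to a single-agent problem when signals are independent *conditional on the state* and only one player's information changes. Poker hands fail this condition, as they are dependent once the winner is known. Unconditionally independent signals were studied by He, Sandomirskiy, and Tamuz (2021), who characterized the maximally informative ones.

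In this paper we solve that optimization exactly for ranked hands (Theorem 3). Over all betting rules, the worst case for a bucketing is a single decision to call or fold. This gives an exact score for comparing abstractions, the optimal bound $\Delta/(4K^2)$, and a way to replace the unabstracted opponent with $K+1$ hands (Theorems 4–6). We then prove a quadratic bound for smooth multi-round games, attained by smoothing an ordinary abstract equilibrium (Theorem 7). Without smoothing, the error can be of first order (Theorem 8). We begin with a repair of the same kind that applies to every finite deal (Theorem 2).

## Background

We separate a game into its cards and its betting.

**Deals and Rules.** A **deal** $D$ with $r$ rounds is a joint distribution of $(X,Y,W)$. Here $X=(X_1,\dots,X_r)$ and $Y=(Y_1,\dots,Y_r)$ are the signals of players 1 and 2, and $W\in\{\text{win},\text{lose}\}$ is the result of a showdown for player 1. Public cards appear in both signals, and a split pot is modelled by a fair coin.

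The **rules** are any finite two-player zero-sum extensive-form game with perfect recall, divided into $r$ consecutive rounds. Each terminal history $z$ has two utilities for player 1, $u(z,\text{win})\ge u(z,\text{lose})$, and all utilities lie in an interval of length $\Delta$. A player acting in round $t$ sees their first $t$ signals and whatever the rules reveal. Each round may contain any amount of betting, hidden actions, and chance moves independent of the deal.

The **guarantee** of a strategy $\sigma_1$ is $\underline u_D(\sigma_1)=\inf_{\sigma_2}u(\sigma_1,\sigma_2)$, and the **value** $v(D)$ is the best guarantee. Our continuous deals have independent signals or a joint density, so the minimax theorem holds for them too (Milgrom and Weber 1985). The **exploitability** of $\sigma_1$ is $v(D)-\underline u_D(\sigma_1)$, and similarly for player 2. For a profile $\sigma$, we write $\varepsilon(\sigma)$ for the average of the two, in which the value cancels. Finally, define

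$$\delta(D,D')=\sup\big(v(D)-v(D')\big),$$

where the supremum is over all rules with $\Delta=1$.

**Abstraction.** An **abstraction** $\alpha$ replaces each $X_t$ by a bucket computed from $X_1,\dots,X_t$. Earlier buckets are remembered unless we say otherwise. With an abstraction $\beta$ for player 2, we obtain deals $D_{\alpha\cdot}$, $D_{\cdot\beta}$ and $D_{\alpha\beta}$ in which one or both players are abstracted. An optimal abstract strategy for player 1 has exploitability

$$e(\alpha)=v(D)-v(D_{\alpha\cdot}).$$

An **abstract equilibrium** is an equilibrium for $D_{\alpha\beta}$. We write $\varepsilon_{\rm abs}(\sigma)$ for exploitability measured in that game.

## Filtering

A **filter** $Q$ is a random map between signal sequences such that the distribution of its first $t$ outputs depends only on its first $t$ inputs. The strategy $\sigma\circ Q$ passes its signals through $Q$ and plays $\sigma$ on the outputs. By Kuhn's theorem it is equivalent to an ordinary behavioral strategy. In particular, a filter from buckets to buckets keeps a strategy inside its abstraction.

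**Moving Strategies between Deals.** Let $D=(X,Y,W)$ and $D'=(A,B,W)$ be deals. Let $Q$ filter values of $A$ into values of $X$, and let $R$ filter values of $Y$ into values of $B$. Define

$$d(Q,R)=\sup_\varphi\Big(\mathbb E_D\,\varphi(X,R(Y),W)-\mathbb E_{D'}\,\varphi(Q(A),B,W)\Big),\tag{1}$$

where $\varphi$ ranges over $[0,1]$-valued functions with $\varphi(x,b,\text{win})\ge\varphi(x,b,\text{lose})$. This is at most the total variation distance between the two triples.

The next theorem and its proof adapt those of Gensbittel et al. (2022) to our class of rules and to several rounds. For a single agent, multi-round filters appear in de Oliveira (2018).

**Theorem 1** *For all rules and every strategy $\sigma_1$ for $D$,*

$$\underline u_{D'}(\sigma_1\circ Q)\ge\underline u_D(\sigma_1)-\Delta\,d(Q,R).$$

*Hence $\delta(D,D')\le d(Q,R)$. If both deals are finite, some pair $Q,R$ attains equality.*

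**Proof.** Scale the utilities into $[0,1]$ and fix a strategy $\sigma_2$ for $D'$. Let $\varphi(x,b,w)$ be the expected utility when $\sigma_1$ is given $x$, $\sigma_2$ is given $b$, and the result is $w$. The second expectation in (1) is the utility of $\sigma_1\circ Q$ against $\sigma_2$ in $D'$. The first is the utility of $\sigma_1$ against $\sigma_2\circ R$ in $D$, which is at least $\underline u_D(\sigma_1)$. This proves the inequality.

For equality, take any $\varphi$ and consider the following rules. Player 1 secretly announces a value of $X$, one round at a time. Player 2 does the same for $B$, and $\varphi$ gives the utility. Strategies under these rules are exactly filters. Player 1 may be truthful in $D$ and player 2 may be truthful in $D'$, so

$$v(D)-v(D')\ge\min_{Q,R}\Big(\mathbb E_D\,\varphi(X,R(Y),W)-\mathbb E_{D'}\,\varphi(Q(A),B,W)\Big).$$

The expression is bilinear in $\varphi$ and $(Q,R)$, and both range over polytopes. Maximizing over $\varphi$ and applying the minimax theorem gives $\delta(D,D')\ge\min_{Q,R}d(Q,R)$. □

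**Filtering an Abstract Equilibrium.** For given abstractions, a profile of optimal abstract strategies has exploitability $\frac12(v(D_{\cdot\beta})-v(D_{\alpha\cdot}))$. Its worst case over all rules is $\Delta E^*$, where $E^*=\frac12\delta(D_{\cdot\beta},D_{\alpha\cdot})$.

**Theorem 2** *For every finite deal and abstractions $\alpha,\beta$, there are filters $Q_1,Q_2$ from buckets to buckets such that, for all rules and every abstract profile $\sigma$,*

$$\varepsilon(\sigma_1\circ Q_1,\sigma_2\circ Q_2)\le\varepsilon_{\rm abs}(\sigma)+2\Delta E^*.$$

**Proof.** More information cannot hurt player 1, so $v(D_{\alpha\beta})\le v(D_{\cdot\beta})$. Thus $\delta(D_{\alpha\beta},D_{\alpha\cdot})\le2E^*$. By Theorem 1, there is a filter $Q_1$ such that the real guarantee of $\sigma_1\circ Q_1$ is at least the abstract guarantee of $\sigma_1$ minus $2\Delta E^*$. The same holds for player 2, and we average the two inequalities. □

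The filters solve a linear program that does not involve the betting. The bound improves as the abstract game is solved more accurately, and $E^*$ cannot increase when an abstraction is refined. It remains to find out how small these worst cases are.

## The Quadratic Law

**Ranked Hands.** A one-round deal is **ranked** if $X$ and $Y$ are independent real variables, $\Pr(X=Y)=0$, and the higher hand wins. The two distributions are otherwise arbitrary. Player 1's **hand strength** is $G=g(X)$, where $g(x)=\Pr(Y<x)$.

For a variable $G$ in $[0,1]$, define its **call function** $C_G(t)=\mathbb E(G-t)_+$ on $[0,1]$. This convex function determines the distribution of $G$. It is the value of the rules in which player 1 either folds for $0$, or calls at price $t$ and receives $1-t$ on a win and $-t$ on a loss.

We need a classical lemma (Kellerer 1972), which we prove by the construction of Chacon and Walsh (1976).

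**Lemma 1** *Let $G'$ and $H$ take values in $[0,1]$, with equal means and $C_{G'}\le C_H$. Suppose $H$ has finite support $S$. Then there are distributions $\kappa_s$ on $S\cup\{0,1\}$, for $s\in[0,1]$, such that $\kappa_s$ has mean $s$, $\kappa_s$ is continuous and stochastically nondecreasing in $s$, and a draw from $\kappa_{G'}$ is distributed as $H$.*

**Proof.** To *sweep* an interval is to move each point in it to a random endpoint, preserving its mean. A sweep is continuous and stochastically nondecreasing in the starting point, and so is a composition of sweeps. It replaces a call function by its chord over the interval.

The function $C_H$ is the maximum of finitely many lines. Start from $G'$, and for each line in turn, sweep the interval on which that line exceeds the current call function. The current function agrees with $C_H$ at $0$ and $1$, so it meets the line at both ends of this interval. The sweep therefore replaces it by its maximum with the line. After all lines have been used, the call function is $C_H$. Finally, sweep the gaps of $S\cup\{0,1\}$, which leaves this distribution unchanged. Let $\kappa_s$ be the distribution of the final position of $s$. □

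We can now state our main theorem. No betting structure separates two deals by more than a single call does.

**Theorem 3** *Let $D$ be a ranked deal with hand strength $G$. Let $D'=(A,B,W)$ be a one-round deal in which $A$ and $B$ are independent, $A$ takes finitely many ordered values, and $\Pr(\mathrm{win}\mid A=a,B=b)$ is nondecreasing in $a$. Let $H=\Pr(\mathrm{win}\mid A)$. Then*

$$\delta(D,D')=\max_{t\in[0,1]}\big(C_G(t)-C_H(t)\big).$$

**Proof.** Call the right-hand side $\gamma$. The call-or-fold rules show that $\delta(D,D')\ge\gamma$. By Theorem 1, it suffices to construct filters with $d(Q,R)\le\gamma$.

*Clipping.* Since $C_G(1)=0\le\gamma\le C_G(0)$, there is $t_1$ with $C_G(t_1)=\gamma$. The call function of $\min(G,t_1)$ is $(C_G-\gamma)_+\le C_H$, so its mean is at most $\mathbb EH$. Choose $t_0\in[0,1]$ so that

$$G'=g'(X)=\max\big(t_0,\min(G,t_1)\big)$$

has mean $\mathbb EH$. For $t\ge t_0$ we have $C_{G'}(t)=(C_G(t)-\gamma)_+\le C_H(t)$. For $t<t_0$ we have $C_{G'}(t)=\mathbb EH-t\le C_H(t)$. So Lemma 1 supplies distributions $\kappa_s$. Moreover,

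$$\mathbb E(G-G')_+\le\mathbb E(G-t_1)_+=\gamma.\tag{2}$$

*Player 1's filter.* By monotonicity, values of $A$ with the same $H$ have the same winning probability against almost every $b$. We may therefore write this probability as $w(h,b)$, where $h$ is the value of $H$. Set $w(0,b)=0$ and $w(1,b)=1$, which holds almost surely if these values occur. Then $\mathbb E\,w(h,B)=h$ for all $h\in S\cup\{0,1\}$. Define

$$M(s,b)=\sum_h\kappa_s(h)\,w(h,b),\qquad\text{so that}\qquad\mathbb E\,M(s,B)=s.\tag{3}$$

Couple $X$ with a draw from $\kappa_{g'(X)}$, which is distributed as $H$. The filter $Q$ computes $H$ from $A$, and samples $X$ conditional on that draw being equal to $H$. Then $Q(A)$ is distributed as $X$ and is independent of $B$, and

$$\Pr(\text{win}\mid Q(A)=x,\,B=b)=M(g'(x),b).\tag{4}$$

*Player 2's filter.* For each $b$, the function $M(\cdot,b)$ is continuous and nondecreasing from $0$ to $1$. Couple $B$ with a variable $V$ that has this distribution function given $B=b$. By (3), $V$ is uniform on $[0,1]$.

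In $D$, the percentile of $Y$, randomized within atoms, is also uniform. Almost surely, player 1 wins exactly when this percentile is below $g(X)$. The filter $R$ samples $B$ conditional on $V$ being equal to this percentile. Then $R(Y)$ is distributed as $B$ and is independent of $X$, and

$$\Pr(\text{win}\mid X=x,\,R(Y)=b)=M(g(x),b).\tag{5}$$

*Comparison.* The two triples in (1) give the same distribution to $(x,b)$. Since $0\le\varphi(x,b,\text{win})-\varphi(x,b,\text{lose})\le1$, equations (4) and (5) give

$$d(Q,R)\le\mathbb E\big(M(G,B)-M(G',B)\big)_+,$$

with $X$ and $B$ independent. For fixed $X$, the difference is nonnegative for all $b$ if $G\ge G'$, and nonpositive for all $b$ otherwise. By (3), the right-hand side therefore equals $\mathbb E(G-G')_+$, which is at most $\gamma$ by (2). □

Taking $D'$ to be a finite ranked deal makes precise the poker maxim that polarized ranges are valuable. If $H$ is a mean-preserving spread of $G$, then $v(D')\ge v(D)$ under all rules.

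**Comparing Abstractions.** An **interval abstraction** groups hands of consecutive rank. We allow a hand on a boundary to be divided at random among consecutive buckets. Let bucket $k$ have probability $a_k$, mean hand strength $h_k$, and hand strengths spanning an interval of length $\ell_k$.

**Theorem 4** *For a ranked deal and an interval abstraction $\alpha$, the largest value of $e(\alpha)$ over all rules is exactly $\Delta\gamma(\alpha)$, where*

$$\gamma(\alpha)=\max_k\ \frac{a_k}{2}\,\mathbb E\big[\,|G-h_k|\ \big|\ \text{bucket }k\,\big]\ \le\ \max_k\frac{a_k\ell_k}{4}.$$

**Proof.** The deal $D_{\alpha\cdot}$ satisfies the conditions of Theorem 3, and

$$C_G(t)-C_H(t)=\sum_ka_k\Big(\mathbb E[(G-t)_+\mid k]-(h_k-t)_+\Big).$$

Term $k$ is zero unless $t$ lies strictly inside the span of bucket $k$, so at most one term is nonzero. Term $k$ equals $a_k\mathbb E[(t-G)_+\mid k]$ for $t\le h_k$, and $a_k\mathbb E[(G-t)_+\mid k]$ for $t\ge h_k$. It is thus largest at $t=h_k$, which gives the formula. The inequality holds because a mean absolute deviation is at most half the span. □

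Charging each bucket for its own error would give a sum over $k$. Theorem 4 replaces the sum by a maximum. For uniform hands and $K$ equal buckets, it gives exactly $\Delta/(8K^2)$, although the two hands share a bucket with probability $1/K$.

**Abstraction Size.** We can now find the best possible guarantee for $K$ buckets.

**Theorem 5** *Every ranked deal has an interval abstraction with at most $K$ buckets such that $e(\alpha)\le\Delta/(4K^2)$ under all rules. For every $K$, there is a ranked deal in which every $K$-bucket abstraction, even a randomized or non-interval one, has $e(\alpha)\ge\Delta/(4K^2)$ under some rules.*

**Proof.** Let $U$ be the percentile of $X$, randomized within atoms. Bucket the hands by cutting the range $[0,2]$ of $U+G$ into $K$ equal intervals. Since $G$ is nondecreasing in $U$, we have $a_k+\ell_k\le2/K$. Hence $a_k\ell_k\le1/K^2$, and Theorem 4 applies.

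For the lower bound, let $\Delta=1$. Let $X$ equal $0$ and $1$ with probability $1/(2K)$ each, and $i/K$ with probability $1/K$ for $0<i<K$. Let $Y$ be uniform on the $K$ midpoints between these values, so that $G=X$. Consider the call-or-fold rules at the $K$ midpoint prices. Say that a policy *serves* a price if it loses less than $1/(4K^2)$ relative to optimal play.

Always folding serves no price, because of the hand $1$. Always calling serves none, because of the hand $0$. Between any two prices lies a hand of probability $1/K$. A policy that calls with this hand with probability $c$ loses at least $(1-c)/(2K^2)$ at the lower price and $c/(2K^2)$ at the higher one. So no policy serves two prices.

An optimal abstract policy calls with the buckets whose mean strength exceeds the price. Apart from always folding and always calling, there are at most $K-1$ such policies. Some price is therefore not served. □

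**Replacing the Unabstracted Opponent.** The guarantee of Theorem 4 can be attained by solving a small game. In the **staggered deal** $D^\alpha$, player 1 receives bucket $k$ with probability $a_k$. Independently, player 2 receives $J=j\in\{0,\dots,K\}$ with probability $h_{j+1}-h_j$, where $h_0=0$ and $h_{K+1}=1$. Player 1 wins if $J<k$.

**Theorem 6** *Let $\alpha$ be an interval abstraction of a ranked deal $D$. Under all rules, every abstract strategy satisfies $\underline u_D(\sigma_1)\ge\underline u_{D^\alpha}(\sigma_1)$, and an equilibrium strategy for $D^\alpha$ has real exploitability at most $\Delta\gamma(\alpha)$. Refining the intervals never decreases $v(D^\alpha)$.*

**Proof.** Couple $Y$ with $J$ by setting $\Pr(J<k\mid Y=y)=\Pr(X>y\mid\text{bucket }k)$. The right-hand side is nondecreasing in $k$ and has mean $h_k$, so $J$ has the required distribution. An opponent in $D^\alpha$ who samples $Y$ given $J$ reproduces the real joint distribution of the bucket, $Y$ and $W$. This opponent can imitate any real one, which proves the first claim.

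Theorem 3 gives $v(D^\alpha)\ge v(D)-\Delta\gamma(\alpha)$, which proves the second. Staggered deals are ranked, and refinement is a mean-preserving spread of their hand strength, so Theorem 3 also proves the third. □

**Several Rounds.** We now allow information to arrive over time and to be correlated between the players. A deal is **$L$-smooth** if it meets three conditions:

- The signals consist of $n$ coordinates in $[0,1]$ in total, each revealed to one player in some round.
- Their joint density $f$ satisfies $|f|,|\partial_if|,|\partial_i^2f|\le L$ for every coordinate $i$.
- Each player has one designated coordinate, and player 1 wins if $X_*>Y_*$.

We cut every coordinate into $K$ equal buckets. The **three-point filter** $T$ moves each coordinate, independently, to each neighbouring bucket with probability $1/4$, and otherwise leaves it in place. These weights are a standard way to remove grid-scale oscillation in numerical analysis (Shapiro 1970).

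**Theorem 7** *For every $L$-smooth deal, all rules, and every abstract profile $\sigma$,*

$$\varepsilon(\sigma_1\circ T,\sigma_2\circ T)\le\varepsilon_{\rm abs}(\sigma)+\frac{20\,n^2L\,\Delta}{K^2}.$$

*In particular, a profile of optimal abstract strategies has exploitability at most $20n^2L\Delta/K^2$.*

**Proof.** Let $\eta=1/K$. To *jitter* a point is to add a uniform variable $\zeta\in[-\eta,\eta]$ and reflect the result into $[0,1]$. Let $R$ replace each of player 2's buckets by a uniform point in it, and then jitter that point. We apply Theorem 1 to $D_{\alpha\beta}$ and $D_{\alpha\cdot}$. By symmetry between the players, it suffices to show $d(T,R)\le20n^2L\eta^2$.

Identify player 1's buckets with their vector of centres $c$, and take densities with respect to the uniform probability measure on pairs $(c,y)$. Both $T$ and jittering are symmetric kernels. The densities of the two triples in (1) at $(c,y,\text{win})$ are therefore

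$$\mathbb E\big[f(\tilde x,\tilde y)\,\mathbf 1\{\tilde x_*>\tilde y_*\}\big]\qquad\text{and}\qquad\mathbb E\big[f(x,y)\,\mathbf 1\{x_*>y_*\}\big],$$

and similarly for a loss. All coordinates here are drawn independently. The point $\tilde x_i$ is uniform in bucket $c_i$, $x_i$ is uniform in the bucket to which $T$ moves $c_i$, and $\tilde y_i$ is uniform in the bucket containing a jitter of $y_i$. They lie within $\eta/2$, $3\eta/2$ and $2\eta$ of $c_i$, $c_i$ and $y_i$, respectively.

Call $(c,y)$ an *edge* point if some coordinate is within $\eta$ of $0$ or $1$. Call it *close* if $|c_*-y_*|\le3\eta$. Edge points have measure at most $2n\eta$, close points at most $7\eta$, and points of both kinds at most $14n\eta^2$. We use three observations.

1. At a point that is not close, both indicators equal $\mathbf 1\{c_*>y_*\}$.
2. At a non-edge point, $\mathbb E\tilde x=\mathbb Ex=c$ and $\mathbb E\tilde y=y$. The last equality holds because $\zeta$ spans a whole number of buckets, so the rounding error averages to zero.
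3. At a non-edge point, $\Pr(\tilde x_*>\tilde y_*)=\Pr(x_*>y_*)$. Indeed, the left side is
$$\tfrac12\Pr(c_*-\eta/2-\zeta>y_*)+\tfrac12\Pr(c_*+\eta/2-\zeta>y_*).$$
The equal mixture of the variables $c_*\pm\eta/2-\zeta$ is uniform within each of three consecutive buckets, with weights $\frac14,\frac12,\frac14$. This is the distribution of $x_*$.

We now bound the absolute difference of the densities, summed over the two results.

At a point that is neither edge nor close, expand $f$ one coordinate at a time. The linear terms vanish by observation 2, so each expectation of $f$ is within $2nL\eta^2$ of $f(c,y)$. By observation 1, the difference is at most $4nL\eta^2$.

At a point of exactly one kind, replacing $f$ by $f(c,y)$ costs at most $2nL\eta$ on each side. The resulting expressions agree by observation 1 or 3, so the difference is at most $4nL\eta$.

At a point of both kinds, the difference is at most $2L$. Since $n\ge2$, the total variation distance is at most

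$$\tfrac12\big(4n+4n(2n+7)+28n\big)L\eta^2\le20n^2L\eta^2.\qquad\square$$

Public cards may be added and left unabstracted, provided the density is $L$-smooth conditional on them. The filters ignore these cards, so the same estimate applies to each board.

## Analysis of Poker Games

We finish by separating abstract equilibria from optimal abstract strategies in a classical game, and by applying the quadratic law to the last round of hold'em.

**Toy Game.** In the symmetric poker of von Neumann and Morgenstern (1944, Section 19), hands are independent and uniform on $[0,1]$, and the players simultaneously bid high or low. We use bids of 3 and 2, so $\Delta=6$. Equal bids lead to a showdown for that amount. Otherwise the high bidder wins 2; we omit the weakly dominated option of calling after a low bid. The value is 0 by symmetry.

Von Neumann and Morgenstern noticed that the solution oscillates when hands are discrete. We show that this oscillation costs a full order in $K$.

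**Theorem 8** *Let $m\ge2$ be even, and give each player $K=3m+1$ equal buckets. The abstract equilibrium strategy is unique, and its exploitability is at least $(K-1)/(12K^2)$. An optimal abstract strategy has exploitability at most $3/(4K^2)$.*

**Proof.** The last claim follows from Theorem 4. Suppose a player bids high with probability $p_k$ in bucket $k$, and let $w_k=5p_k-2$. An opponent holding $y$ gains

$$F(y)=2+\int_0^1\operatorname{sgn}(y-x)\,w(x)\,dx$$

by bidding high instead of low, where $w(x)=w_k$ on bucket $k$. On that bucket, $F$ is linear with slope $2w_k$. Its bucket averages $F_k$ satisfy

$$F_1=2-\frac1K\sum_{j>1}w_j,\qquad F_{k+1}-F_k=\frac{w_k+w_{k+1}}K.\tag{6}$$

Let $p$ alternate $\frac35,\frac15,\dots,\frac35,\frac15$ on the first $m$ buckets and equal 1 on the rest. Then $w=(1,-1,\dots,1,-1,3,\dots,3)$ and $\sum_{j>1}w_j=2K$. By (6), $F_k=0$ for $k\le m$ and $F_k>0$ for $k>m$. So $(p,p)$ is an abstract equilibrium.

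Let $p'$ be any equilibrium strategy, so that $(p',p)$ is also an equilibrium. Since $p'$ is a best response to $p$, we have $p'_k=1$ for $k>m$. Since $p$ is a best response to $p'$ and mixes on the first $m$ buckets, we have $F'_k=0$ for $k\le m$. By (6), $w'_{k+1}=-w'_k$ for $k<m$, and then $F'_1=0$ forces $w'_1=1$. Thus $p'=p$.

In the real game, playing $p$ against $p$ earns 0. On each of the first $m$ buckets, $F$ has mean zero and slope $\pm2$. Bidding high there exactly when $F(y)>0$ gains $1/(4K^2)$ per bucket. The total is $m/(4K^2)=(K-1)/(12K^2)$. □

The order $1/K$ is exact. Deciding same-bucket showdowns by a coin makes the abstraction lossless and changes expected utilities by at most $\Delta/K$.

This example gives a mechanism for overfitting. An abstract opponent cannot exploit the alternation between adjacent buckets, but a real one can. Along the segment from an optimal abstract strategy to $p$, abstract exploitability falls to zero by convexity, while real exploitability goes from $O(1/K^2)$ to $\Omega(1/K)$. Every convergent solver of the abstract game ends at $p$. In the interior of the alternating region, the three-point filter restores $2/5$, the bluffing frequency of the real equilibrium.

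**Hold'em.** Consider a finite game with private hands, public cards and public betting. Assume that the hands are independent given the complete board, which ignores card removal between the players. The board ranks the hands, and ties are allowed.

We leave the earlier rounds unabstracted. In the last round, player 1 retains only the board, the betting, and an interval of ranks, so this abstraction has imperfect recall. Let $N$ be the number of betting sequences that reach the last round. Let $c$ be the largest probability, over boards and intervals, that both hands lie in that interval given the board. For $K$ intervals of equal weight for both players, $c=1/K^2$.

**Theorem 9** *Some strategy in this abstraction has exploitability at most $\frac38\Delta Nc$.*

**Proof.** First consider a single round with one board. Give each player a private uniform tie-breaker, producing a ranked deal $\hat D$. Hiding player 2's tie-breaker is an interval abstraction. For a rank $\rho$, its bucket has probability $\Pr(Y=\rho)$ and hand strength uniform over a span of $\Pr(X=\rho)$. By Theorem 4 for player 2, hiding it raises the value by at most $\Delta c/8$. Hiding player 1's tie-breaker cannot raise the value, so $v(D)\le v(\hat D)+\Delta c/8$. By Theorem 4 again, some abstract strategy guarantees $v(\hat D)-\Delta c/4$. Its exploitability is at most $\frac38\Delta c$.

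In the full game, fix player 1's earlier play to that of an equilibrium. The utility is then bilinear in the sequence forms of player 1's abstract last-round strategies and of player 2's whole strategy. By the minimax theorem, it suffices to respond to any fixed strategy of player 2.

Each board and betting sequence now defines a subgame in which the hands are independent. If every subgame were played optimally by both players, player 1's total utility would be at least $v(D)$, since the equilibrium guarantees $v(D)$ against every continuation. By the first paragraph, abstracting a subgame costs at most $\frac38\Delta$ times the largest probability of reaching it with both hands in one given interval. That probability is at most $c$ times the probability of its board. Summing over boards and betting sequences completes the proof. □

## Conclusion

Optimal abstract strategies were introduced to measure what an abstraction can represent. For ranked hands we have determined this measure exactly, in the worst case over all betting rules. It is set by the worst bucket and falls as $1/K^2$, while the error of an abstract equilibrium can fall only as $1/K$. The quadratic rate extends to smooth multi-round deals. In both settings it can be reached by solving a small game, either against a staggered opponent or followed by a filter.

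Two limits remain. Our quadratic bounds do not cover card removal or the abstraction of hold'em's earlier rounds. Theorem 2 does cover both under perfect recall, but it compares filtered equilibria with the worst case over all rules, and CFR-BR may do better under any particular rules.
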